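\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{rotation}{Rotation Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof that Probing Classifiers are Unreliable\\ for Concept Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for erasing a concept from a learned representation use a probing classifier to locate it. Kumar, Tan and Sharma showed that a max-margin probe can rely on unrelated features even when the concept's own features classify perfectly, and that null-space and adversarial removal can fail as a result. Their proofs solve a series of inequalities for the size of a perturbation, case by case. We replace these calculations with one lemma whose proof takes four sentences, has no cases and uses no duality. Applied to the training data, it shows that the probe is not clean. Applied to a translate of the data, it shows that the adversarial objective prefers an encoder that keeps the concept. The null-space theorem then follows from the formula for a projection. One clause of that theorem needs an orthogonality condition that the original proof uses tacitly; we state the condition and show that the clause is false without it.
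\end{abstract}

\section{Introduction}

A classifier's representation often encodes a concept, such as gender, that should play no part in its decisions. Two common remedies act on the representation itself: \textbf{1)} iterative null-space projection (INLP)~\cite{inlp} deletes the directions used by a probe for the concept, and \textbf{2)} adversarial removal~\cite{ganin,elazar} trains the encoder against such a probe.

Kumar, Tan and Sharma~\cite{kts} showed that both can fail in a very favorable linear setting. Their result has three parts: the max-margin probe uses main-task features (Lemma~3.1), INLP therefore damages those features (Theorem~3.2), and adversarial training prefers an encoder that depends on the concept (Theorem~3.3). We reprove all three under the same numbers.

Like~\cite{kts}, we rotate a clean classifier toward a spurious direction. Two observations make it unnecessary to compute how far it may turn. First, if arbitrarily small rotations fail to raise the margin, the points responsible accumulate at a point that violates the hypothesis. Second, a change in the probe's margin can be bounded using a single training point. Subtracting a multiple of that point from the data turns the two-classifier problem into the one-classifier problem already solved. Table~\ref{tab} lists the steps that disappear. The contributions are:

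\begin{itemize}
\item A self-contained proof of the probing and adversarial results from one elementary lemma. It also covers compact infinite data sets.
\item A reduction of the adversarial theorem to that lemma by translation. It handles arbitrary linear heads on a vector representation, whereas the original proof has both heads read one scalar.
\item A direct proof of the null-space theorem, with a necessary correction to its long-run clause.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lp{7.6cm}p{4.6cm}@{}}
\toprule
Result & Steps in~\cite{kts} & Steps here\\
\midrule
Lemma 3.1 & Margin and non-margin points treated separately; a further split by sign; three families of explicit thresholds & Rotation Lemma on the data\\[2pt]
Theorem 3.2 & Block expansions; diagonalization (Lemma C.1); change of basis (Lemma C.2) & The projection formula\\[2pt]
Theorem 3.3 & Stability of both sets of margin points (Lemma D.1); three cases for the loss comparison; two further thresholds & Rotation Lemma on the data and on a translate\\
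\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

\section{Max-margin probing: Background and problem statement}

A training point has a fixed representation $z^i\in\R^d$, a main-task label $y_m^i$ and a concept label $y_p^i$, both in $\{-1,1\}$. The training set is finite and nonempty. We use the zero-centered setting of~\cite[Lemma B.1 and \S B.3]{kts}, so there are no intercepts in the classifiers or in the separability assumptions.

\paragraph{Margins.} For a nonempty compact set $X\subset\R^d$ and $w\in\R^d$, write
\[
M_X(w)=\min_{x\in X} w\cdot x .
\]
The minimizers are the \emph{margin points} of $w$ on $X$. For a task with labels $y^i$ we take $X=\{y^iz^i\}$, the set of \emph{signed points}. If $\|w\|=1$, then $M_X(w)$ is the margin of the classifier $z\mapsto w\cdot z$. A \emph{max-margin classifier} is a unit vector that maximizes it.

\paragraph{Clean classifiers.} Each task has its own block of features. A classifier is \emph{clean} if its weights vanish outside that block. The \emph{clean max-margin classifier} maximizes the margin among clean unit vectors. The problem is to show that training moves away from this classifier, and to find what that does to concept removal.

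\section{One lemma accounts for the failure of both removal methods}

We begin with the lemma and its consequence for a single classifier (\S\ref{s:probe}), and then treat null-space removal (\S\ref{s:inlp}) and adversarial removal (\S\ref{s:adv}).

\subsection{Why the trained classifier is not clean: Probe and main task}\label{s:probe}

\begin{rotation}
Let $X\subset\R^d$ be nonempty and compact, and let $u,e\in\R^d$. Suppose that $e\cdot x>0$ at every margin point $x$ of $u$ on $X$. Then $w_\theta=u\cos\theta+e\sin\theta$ satisfies $M_X(w_\theta)>M_X(u)$ for all sufficiently small $\theta>0$.
\end{rotation}

\begin{proof}
Put $\mu=M_X(u)$. If the claim fails, there are $\theta_k\to0$ in $(0,\pi/2)$ and $x_k\in X$ with $w_{\theta_k}\cdot x_k\le\mu$. Since $u\cdot x_k\ge\mu$, this forces
\[
e\cdot x_k\le\mu\,\frac{1-\cos\theta_k}{\sin\theta_k}\longrightarrow0 .
\]
A subsequential limit $x\in X$ of $(x_k)$ then has $u\cdot x\le\mu$ and $e\cdot x\le0$, so it is a margin point that violates the hypothesis.
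\end{proof}

The lemma does not require $u$ to be optimal or $\mu$ to be positive. This is what will let us translate $X$ in \S\ref{s:adv}. For the probe, we apply it under the three assumptions of~\cite{kts}.

\begin{assumption}[Two blocks]\label{a:blocks}
The representation splits as $z=[z_m,z_p]$, with main-task features $z_m\in\R^{d_m}$ and concept features $z_p\in\R^{d_p}$.
\end{assumption}

\begin{assumption}[Concept features suffice]\label{a:sep}
Some unit vector $\eps_p$ has $y_p^i\,\eps_p\cdot z_p^i>0$ for all $i$.
\end{assumption}

\begin{assumption}[Correlation at the margin]\label{a:corr}
Some unit vector $\eps_m$ has $y_p^i\,\eps_m\cdot z_m^i>0$ at every margin point of the clean max-margin probe.
\end{assumption}

\begin{lemma}\label{l:probe}
Under Assumptions~\ref{a:blocks}--\ref{a:corr}, every max-margin probe $w=[w_m,w_p]$ has positive margin and $w_m\ne0$. The same statement holds for the main-task classifier when the indices $m$ and $p$ are exchanged throughout.
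\end{lemma}

\noindent\textit{Proof Sketch.} Rotating the best clean probe toward $[\eps_m,0]$ keeps its norm and raises its margin. See \S\ref{app:probe}, which also proves the converse for $d_p=1$.

\subsection{Failure of post-hoc removal: Null-space projection}\label{s:inlp}

INLP starts from $z^{(0)}=z$. At step $k$ it trains a probe on the current representations, normalizes its weights to a unit vector $w^k$, and sets
\begin{equation}\label{e:step}
z^{(k)}=z^{(k-1)}-(w^k\cdot z^{(k-1)})\,w^k .
\end{equation}
As in~\cite{kts}, mixing and invertibility refer to this map on the latent space $\R^d$.

\begin{theorem}\label{t:inlp}
Let Assumptions~\ref{a:blocks}--\ref{a:corr} hold, and let $w^1=[w_m,w_p]$ be the max-margin probe.
\begin{enumerate}
\item \textbf{First step.} The main-task features of every training point change. No map, and in particular no sequence of later projections, recovers $z_m$ from $z^{(1)}$ for all $z$.
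\begin{enumerate}
\item If $w_p\ne0$, the blocks mix: $z_m^{(1)}$ is not a function of $z_m$ alone, and $z_p^{(1)}$ is not a function of $z_p$ alone.
\item If $w_p=0$, the concept survives intact: $z_p^{(1)}=z_p$. If also $d_m=1$, then $z_m^{(1)}=0$.
\end{enumerate}
\item \textbf{Long run.} Step $k$ lowers the squared norm of the representation by $(w^k\cdot z^{(k-1)})^2$. If each probe is orthogonal to the earlier ones, the norm strictly decreases exactly when $w^k\cdot z^{(0)}\ne0$. In that case $z^{(k)}=0$ as soon as $z^{(0)}\in\operatorname{span}(w^1,\dots,w^k)$, and a run of $d$ steps sends every representation to zero.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} Part 1 is~\eqref{e:step} written block by block, with $w_m\ne0$. Part 2 is Pythagoras' theorem. See \S\ref{app:inlp}.

\paragraph{The orthogonality condition.} In part 2, the statement in~\cite{kts} asks only that $w^k$ lie outside the span of the earlier probes. Its proof uses the fact that the earlier steps have removed that whole span, and the remark after it cites an orthogonality result of~\cite{inlp}. Linear independence is not enough: \S\ref{app:orth} gives a counterexample. Orthogonality is automatic for probes trained with an $\ell_2$ penalty or by gradient descent from zero. This is the only place where we strengthen a hypothesis.

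\subsection{Failure of adversarial removal: Translating the data}\label{s:adv}

A trainable linear encoder $h$ now maps $z$ to a vector $\zeta$. Two heads read $\zeta$: the main head $c_m(\zeta)=a\cdot\zeta$, normalized as in~\cite{kts} so that $\|a\|=1$, and the probe $c_p(\zeta)=b\cdot\zeta$. Put
\[
\gamma_m(h)=\min_i y_m^i\,c_m(h(z^i)),\qquad
\gamma_p(h)=\min_i y_p^i\,c_p(h(z^i)),\qquad
L(h)=\gamma_p(h)-\gamma_m(h).
\]
The encoder minimizes $L$, which is the combined max-margin objective of~\cite[\S D.2]{kts}. As there, encoders are compared with the heads and the weight norms of $c_m\circ h$ and $c_p\circ h$ held fixed.

Let $u$ be the clean max-margin classifier for the main task. The \emph{desired encoder} $h^*$ ignores $z_p$ and satisfies $c_m(h^*(z))=u\cdot z$. Taking $\|u\|=1$ loses nothing, since scaling an encoder by a positive factor scales $\gamma_m$ and $\gamma_p$ alike.

\begin{assumption}[Main task]\label{a:main}
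Assumptions~\ref{a:sep} and~\ref{a:corr} hold with $m$ and $p$ exchanged. That is, $u$ has positive margin, and some unit vector $\eps$ has $y_m^i\,\eps\cdot z_p^i>0$ at every margin point of $u$.
\end{assumption}

\begin{assumption}[Strong correlation; Assumption D.1 of~\cite{kts}]\label{a:strong}
Assumption~\ref{a:sep} holds, and for every $i$ attaining $\gamma_m(h^*)$ and every $j$ attaining $\gamma_p(h^*)$,
\[
y_m^i\,\eps_p\cdot z_p^i>\|b\|\,y_p^j\,\eps_p\cdot z_p^j .
\]
\end{assumption}

\begin{theorem}\label{t:adv}
Let Assumptions~\ref{a:blocks} and~\ref{a:main} hold, and let $b$ be arbitrary. There are linear encoders $h$, arbitrarily close to $h^*$ and giving the same weight norms for both classifiers, such that $c_m\circ h$ depends on $z_p$, $\gamma_m(h)>\gamma_m(h^*)$, and the following hold.
\begin{enumerate}
\item The probe makes the same prediction under $h$ and $h^*$ at every training point. Its accuracy is therefore the same, whatever objective produced $b$.
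\item If Assumption~\ref{a:strong} also holds, then $L(h)<L(h^*)$. Thus $h^*$ is not an equilibrium of adversarial training.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} Change the encoder so that the main classifier becomes $w_\theta$. No output changes sign, which gives part 1. For part 2, the drop in $L$ is at least $M_{X-q}(w_\theta)-M_{X-q}(u)$, where $X$ is the signed main-task data and $q$ is a multiple of one margin point of the probe. Assumption~\ref{a:strong} supplies the hypothesis of the Rotation Lemma on $X-q$. See \S\ref{app:adv}.

\section{Related work}

\paragraph{Spurious features in max-margin classifiers.} The statements reproved here, and the rotated classifiers (parametrized by $\alpha=\cos\theta$), come from~\cite{kts}. That paper builds on Nagarajan et al.~\cite{nagarajan}, who mix an invariant classifier with a two-valued spurious feature in a similar way and obtain quantitative bounds. Puli et al.~\cite{puli} use convex duality to prove reliance on a shortcut in a random data model. Alavi~\cite{alavi} finds the max-margin direction in a stylized model by averaging training points. We know of no other proof of Theorem~\ref{t:adv} than the original.

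\paragraph{Optimality of a separating hyperplane.} The Rotation Lemma is an elementary case of a classical principle: the first-order change in a minimum depends only on the minimizers~\cite{danskin}. Hajnal~\cite{hajnal} uses rotations guided by the margin points to compute optimal hyperplanes. For finite data, Lemma~\ref{l:probe} can also be deduced from the support-vector expansion~\cite{cortes,bennett}, by pairing the expansion with $[\eps_m,0]$. That route leaves the work to a duality theorem. It also concerns an optimal separator, whereas $u$ need not even separate the translated data in \S\ref{s:adv}. We claim no novelty for the principle, only for the reduction by translation and the resulting proofs.

\paragraph{Iterated projection.} Ravfogel et al.~\cite[Appendix A.1]{inlp} establish the orthogonality of successive probes and identify the product of the projections. Part 2 of Theorem~\ref{t:inlp} rests on these ideas. Jin et al.~\cite{jin} point out that iterating projections along non-orthogonal probes behaves differently. They also give Gaussian examples in which two steps erase the whole representation.

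\section{Conclusion}

The failure of the probe and the failure of adversarial training are the same fact about the minimum of linear functions, applied to two translates of a set of signed points. The damage done by INLP is then a property of the projection along the probe.

\paragraph{Limitations.} We keep the frozen features, linear heads and binary labels of~\cite{kts}. The proof gives no explicit range of angles, which the statements do not require. Like the original proof, Theorem~\ref{t:adv} compares two encoders against the same probe. Theorem~\ref{t:inlp} shows that total erasure can occur, but a given stopping rule may end the run earlier.

\appendix

\section{Probe and Main Classifier: Proofs}\label{app:probe}

\subsection{Sufficiency: Proof of Lemma~\ref{l:probe}}

Let $X=\{y_p^iz^i\}$, let $u=[0,u_p]$ be the clean max-margin probe, and put $e=[\eps_m,0]$. Assumption~\ref{a:sep} gives $M_X(u)>0$. The vectors $u,e$ are orthonormal, so $w_\theta$ is a unit vector. By Assumption~\ref{a:corr} and the Rotation Lemma, some $w_\theta$ has a larger margin than $u$, and hence than every clean probe. So a max-margin probe has positive margin and is not clean. Exchanging $m$ and $p$ gives the main-task statement. \qed

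\subsection{Necessity for a scalar concept feature}

Lemmas B.2 and B.3 of~\cite{kts} add that Assumption~\ref{a:corr} is necessary when $d_p=1$, and likewise for the main task. To see this, let the clean max-margin probe $u=[0,\pm1]$ have margin $\mu>0$, and let $w$ be a max-margin probe with $w_m\ne0$. Then $|w_p|<1$. Every signed margin point $x$ of $u$ has $|x_p|=\mu$, so
\[
w_m\cdot x_m=w\cdot x-w_px_p\ge\mu-|w_p|\,\mu>0 .
\]
Thus $\eps_m=w_m/\|w_m\|$ satisfies Assumption~\ref{a:corr}. \qed

\section{Null-Space Removal: Proof and Counterexample}\label{app:inlp}

\subsection{Proof of Theorem~\ref{t:inlp}}

\paragraph{First claim.} Write $w=w^1$. By~\eqref{e:step},
\[
z_m^{(1)}=z_m-(w\cdot z)\,w_m,\qquad z_p^{(1)}=z_p-(w\cdot z)\,w_p .
\]
Lemma~\ref{l:probe} gives $w_m\ne0$ and $w\cdot z^i\ne0$, so the main block of every training point changes. The inputs $z$ and $z+w$ have different main blocks and the same image, so no map recovers $z_m$.

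The off-diagonal blocks of the projection are $-w_mw_p^{\top}$ and its transpose. Both are nonzero if $w_p\ne0$, which proves (a). If $w_p=0$, then $z_p^{(1)}=z_p$ and $\|w_m\|=1$. When also $d_m=1$, this gives $z_m^{(1)}=(1-w_m^2)z_m=0$, which proves (b).

\paragraph{Second claim.} Taking squared norms in~\eqref{e:step} gives
$\|z^{(k)}\|^2=\|z^{(k-1)}\|^2-(w^k\cdot z^{(k-1)})^2$.
The difference $z^{(0)}-z^{(k-1)}$ is a combination of $w^1,\dots,w^{k-1}$. For orthogonal probes, therefore, $w^k\cdot z^{(k-1)}=w^k\cdot z^{(0)}$, which gives the criterion for strict decrease. Moreover,
\begin{equation}\label{e:sum}
z^{(k)}=z^{(0)}-\sum_{j\le k}(w^j\cdot z^{(0)})\,w^j
\end{equation}
is the component of $z^{(0)}$ orthogonal to $w^1,\dots,w^k$. It vanishes when $z^{(0)}$ lies in their span, and for $k=d$ that span is $\R^d$. \qed

\begin{remark}
Total erasure does occur under the hypotheses. For the points $\pm(1,1)$ with concept labels $\pm1$, the max-margin probe is $(1,1)/\sqrt2$, and one step sends both points to zero.
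\end{remark}

\subsection{The orthogonality condition}\label{app:orth}

\paragraph{When it holds.} Suppose that each probe lies in the span of the representations on which it is trained. By induction and~\eqref{e:sum}, those representations are orthogonal to all earlier probes, so the new probe is too. The supposition holds for any loss that depends on the weights only through the training outputs, in either of two situations. With an added $\ell_2$ penalty, a component outside the span would raise the penalty and change no output. With gradient descent from zero, stochastic or not, every update lies in the span.

\paragraph{Why linear independence is not enough.} Lemma C.2 of~\cite{kts} spells out their long-run clause. It asserts a strict decrease in norm whenever $z^{(k-1)}\ne0$, $w^k\cdot z^{(0)}\ne0$ and $w^k\notin\operatorname{span}(w^1,\dots,w^{k-1})$.

Take $d_m=2$ and $d_p=1$, with the point $z=(3,1,2)$ labeled $+1$ and the point $-(1,3,2)$ labeled $-1$. Both signed points have positive coordinates, so Assumptions~\ref{a:blocks}--\ref{a:corr} hold. Their average is $(2,2,2)$, so no margin exceeds $2\sqrt3$, and $w^1=(1,1,1)/\sqrt3$ attains this value.

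The first step sends both points to $(1,-1,0)$. No probe now has positive margin, so $w^2=(0,0,1)$, whose margin is zero, is a max-margin probe. It lies outside $\operatorname{span}(w^1)$, and we have $w^2\cdot z=2$ and $z^{(1)}\ne0$. Yet $z^{(2)}=z^{(1)}$.

\section{Adversarial Removal: Proof of Theorem~\ref{t:adv}}\label{app:adv}

\paragraph{The encoder.} Let $X=\{y_m^iz^i\}$. Put $e=[0,\eps_p]$ if Assumption~\ref{a:strong} holds, and $e=[0,\eps]$ otherwise. Either way, $e\cdot x>0$ at the margin points of $u$ on $X$, since the right-hand side in Assumption~\ref{a:strong} is nonnegative. The vectors $u,e$ are orthonormal, so $w_\theta=u\cos\theta+e\sin\theta$ is a unit vector.

If $b$ is a multiple of $a$, let $v=a$. Otherwise choose $v$ with $a\cdot v=1$ and $b\cdot v=0$. Put $\beta=b\cdot v$, so that $|\beta|\le\|b\|$, and define
\[
h_\theta(z)=h^*(z)+\big((w_\theta-u)\cdot z\big)\,v .
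\]
(In the scalar setting of~\cite{kts} this is just $h_\theta(z)=w_\theta\cdot z$.) Then $h_\theta\to h^*$ as $\theta\to0$, and
\begin{equation}\label{e:heads}
c_m(h_\theta(z))=w_\theta\cdot z,\qquad
c_p(h_\theta(z))=c_p(h^*(z))+\beta\,(w_\theta-u)\cdot z .
\end{equation}
The probe's output is thus $\beta\,w_\theta\cdot z$ if $b$ is a multiple of $a$, and is independent of $\theta$ otherwise. In particular, neither classifier changes its weight norm. For small $\theta>0$ the main classifier has nonzero weight on $z_p$, and the Rotation Lemma gives
\[
\gamma_m(h_\theta)=M_X(w_\theta)>M_X(u)=\gamma_m(h^*)>0 .
\]

\paragraph{First claim.} Since both margins are positive, $w_\theta\cdot z^i$ and $u\cdot z^i$ both have sign $y_m^i$. By the description of the probe's output above, none of its predictions on the training set changes.

\paragraph{Second claim.} Fix one $j$ attaining $\gamma_p(h^*)$, and put $q=\beta\,y_p^jz^j$. Evaluating~\eqref{e:heads} at $z^j$ gives
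\[
\gamma_p(h_\theta)\le y_p^j\,c_p(h_\theta(z^j))=\gamma_p(h^*)+(w_\theta-u)\cdot q .
\]
The translate $X-q=\{x-q:x\in X\}$ satisfies $M_{X-q}(w)=M_X(w)-w\cdot q$. Hence
\begin{equation}\label{e:translate}
L(h^*)-L(h_\theta)\ \ge\ M_{X-q}(w_\theta)-M_{X-q}(u).
\end{equation}
The margin points of $u$ on $X-q$ are the points $y_m^iz^i-q$ with $i$ attaining $\gamma_m(h^*)$. At each of them,
\[
e\cdot(y_m^iz^i-q)=y_m^i\,\eps_p\cdot z_p^i-\beta\,y_p^j\,\eps_p\cdot z_p^j>0
\]
by Assumption~\ref{a:strong}, because $\beta\le\|b\|$ and $y_p^j\,\eps_p\cdot z_p^j>0$. The Rotation Lemma on $X-q$ now makes the right-hand side of~\eqref{e:translate} positive for all small $\theta>0$. So $h=h_\theta$ has all the stated properties once $\theta>0$ is small enough. \qed

\begin{remark}
For the second claim, \cite{kts} also assume that $y_m^i=y_p^i$ at the margin points of $u$. We do not need to assume this. It follows from Assumption~\ref{a:strong}, under which both labels equal the sign of $\eps_p\cdot z_p^i$ at those points. Note also that the proofs of Lemma~\ref{l:probe} and Theorem~\ref{t:adv} use only compactness of the labeled data, so they apply unchanged to the support of a compactly supported distribution.
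\end{remark}

\end{document}
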